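# Time step bias in annealed sequential Monte Carlo: collapse onto the flattest well, and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study annealed sequential Monte Carlo for a multimodal Gibbs measure at a low temperature $\eta$, when the Langevin diffusion is replaced by its Euler–Maruyama discretization with time step $h$. The drift does not depend on the temperature, so one expects that $h$ can be chosen independently of $\eta$. For linearly spaced inverse temperatures and a fixed running time per level, we show that this is true if and only if the Hessians at all global minima have the same eigenvalues. In general the mass of each well is multiplied by an explicit power of $\eta$. The particles collapse onto wells where the trace of the Hessian is smallest, however little Gibbs mass these carry. We then show that resampling with the energy $U-\frac h4|\nabla U|^2$ makes the bias $O(h)$ at every temperature. The corrected algorithm reaches error $\delta$ with $O(\delta^{-3}\log^2(1/\eta))$ gradient evaluations.

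## 1. Introduction

We determine what Annealed Sequential Monte Carlo (ASMC) samples at low temperature once its Langevin moves are discretized. Section 1.1 describes the answer and the mechanism behind it, and Section 1.2 discusses earlier work. Precise statements are in Section 2.

### 1.1. Informal statement of main results

Let $U$ be an energy function on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\pi_\epsilon\propto e^{-U/\epsilon}$ be the Gibbs measure at temperature $\epsilon$. To sample from $\pi_\eta$, ASMC moves $N$ particles through temperatures $\eta_1>\dots>\eta_M=\eta$. At each level it runs the diffusion
$$dY_t=-\nabla U(Y_t)\,dt+\sqrt{2\epsilon}\,dB_t\tag{1.1}$$
for time $T$, and then resamples with weights $\exp(-(\eta_{k+1}^{-1}-\eta_k^{-1})U)$.

Han, Iyer and Slepčev [HIS25] proved that this works for double-well energies with $M,N,T$ polynomial in $1/\eta$, even when the wells have different shapes. They observe that the drift in (1.1) is independent of $\epsilon$, and infer that the number of time steps needed per unit time should be independent of the temperature. They leave the rigorous analysis of the discretized algorithm open.

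We ask whether a temperature independent time step does suffice. We replace (1.1) by
$$X_{i+1}=X_i-h\nabla U(X_i)+\sqrt{2h\epsilon}\,\xi_i,\tag{1.2}$$
where the $\xi_i$ are independent standard Gaussians. If $H_j$ is the Hessian of $U$ at the bottom of the $j$-th well, set
$$\theta_j=\frac12\operatorname{tr}\Big(I-\frac h2H_j\Big)^{-1}-\frac d2=\frac h4\operatorname{tr}H_j+O(h^2).\tag{1.3}$$

**Theorem 1.1** (Informal). *Let $U$ be a nondegenerate double-well function with wells of equal depth and $\operatorname{tr}H_1<\operatorname{tr}H_2$. Let $h$ be small, and let the inverse temperatures be linearly spaced.*

1. *Fix $h$, and choose $M,N,T$ polynomial in $1/\eta$ as in [HIS25]. As $\eta\to0$ the fraction of particles in the second well tends to $0$, although the Gibbs mass of this well has a positive limit.*
2. *Let $T$ be a large constant and $N\to\infty$. The ratio of the masses of the two wells is wrong by the factor $\eta^{\theta_2-\theta_1}e^{O(h)}$, and the total variation bias is of order $\min\{1,h\log(1/\eta)\}$.*
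3. *Let $T$ be a large constant, and in the resampling weights replace $U$ by*
$$V=U-\frac h4|\nabla U|^2.\tag{1.4}$$
*Then the bias is $O(h)$, uniformly in $\eta$.*

The Gibbs measure weighs wells by the determinant of the Hessian, while the discretized algorithm selects by the trace. For instance, if $H_1=\operatorname{diag}(1,1)$ and $H_2=\operatorname{diag}(4,10^{-12}/4)$, then the particles collapse onto a well whose limiting Gibbs mass is less than $10^{-6}$. This does not contradict the theorems of [HIS25], which concern the exact diffusion.

The cause is a failure of equipartition. When the inverse temperature increases by $\Delta$, resampling multiplies the mass of a well by about $1-\Delta\langle U\rangle$, where $\langle U\rangle$ is the mean energy in the well. For (1.1) this mean is $d\epsilon/2$ to leading order in every well, so no well is favored. For (1.2) it is $(d/2+\theta_j)\epsilon$, so sharper wells are slightly too hot. The error has the same sign at every level, and $\sum\Delta\epsilon\approx\log(1/\eta)$.

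In a quadratic well the invariant density of (1.2) is exactly proportional to $e^{-V/\epsilon}$. Thus $V$ does satisfy equipartition, which explains the correction. The main task in the proof is to show that all remaining errors add up to $O(h)$ over an unbounded number of levels. These come from anharmonicity, incomplete mixing in a well, and exchange between wells. We control them with an exact time reversal identity for (1.2).

### 1.2. Literature review

*Multimodal sampling with invariant kernels.* Error bounds for sequential Monte Carlo under local mixing hypotheses are proved in [PJT19, MS24, LSG24]. For low temperature Gibbs measures, the time complexity in [HIS25] is about $\eta^{-4}\delta^{-2}$, and [Han25] treats $\mathbb R^d$. For annealed importance sampling [Nea01], the bound $\eta^{-2}\delta^{-2}$, up to logarithms, is proved in [AIJ+26, Son26b]. These low temperature bounds count the running time of the exact diffusion. Son [Son26a] obtains bounds polynomial in $1/\eta$ for tempering with Metropolis moves. Schedules with logarithmically many levels are standard for log-concave targets; see [LCV26].

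*Discretized annealing.* Ge, Lee and Risteski [GLR18] analyze simulated tempering with discretized Langevin moves for mixtures whose components have the same shape. Corollary 2.3 shows that a local form of this condition is what discretized ASMC needs. Discretized annealed Langevin dynamics without weights is studied in [BGSH26], and time step errors for a fixed Feynman–Kac semigroup in [FS19].

*Time step bias and reweighting.* The closest work in spirit is that of Sivak, Chodera and Crooks [SCC13]. They show that ignoring the work done by the integrator biases free energy estimates. The bias can be removed by a Metropolis step, or by weighting every move with a ratio of transition densities [DDJ06, SCC13]. Here we keep the moves unadjusted and use weights that depend only on the current position.

The inflated variance of (1.2) in a quadratic well is classical [RT96]. The term $-\frac h4|\nabla U|^2$ is part of the effective action of Batrouni et al. [BKK+85]. Selection by the trace of the Hessian also occurs, for a different reason, in gradient descent with label noise [LWA22]. To our knowledge the collapse, its exponent, and the temperature uniform guarantee for the weights (1.4) are new.

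### Plan of the paper

Section 2 states the results. Section 3 reduces the theorems with fixed $T$ to five lemmas. Section 4 studies (1.2) at one temperature, and Sections 5 and 6 prove the five lemmas. Section 7 treats running times that are polynomial in $1/\eta$.

## 2. Main results

### 2.1. ASMC with Euler–Maruyama moves

**Assumption 2.1.** The function $U\in C^4(\mathbb T^d)$ has minimum value $0$, attained exactly at $m_1,\dots,m_J$. Each Hessian $H_j=\operatorname{Hess}U(m_j)$ is positive definite.

This assumption is in force throughout. It places no condition on the other critical points. Fix a Borel partition $\Omega_1,\dots,\Omega_J$ of $\mathbb T^d$ with $m_j$ in the interior of $\Omega_j$. By Laplace's method,
$$\lim_{\eta\to0}\pi_\eta(\Omega_j)=\frac{(\det H_j)^{-1/2}}{\sum_i(\det H_i)^{-1/2}}.\tag{2.1}$$

Let $\eta\le1/2$. For inverse temperatures $1=\beta_1<\dots<\beta_M=1/\eta$, put
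$$\Delta_k=\beta_{k+1}-\beta_k,\qquad s_k=\frac{\Delta_k}{\beta_k},\qquad S=\sum_{k<M}s_k^2.$$
We call the schedule *admissible* if $1/3\le\Delta_k\le\beta_k$ for every $k$. There are two main examples.

- The *linear schedule* of [HIS25] has $M=\lceil1/\eta\rceil$ and equally spaced $\beta_k$. Here $\Delta_k\in[1/2,1]$ and $S\le2$.
- The *logarithmic schedule* has $M=1+\lceil\log_2(1/\eta)\rceil$ and equally spaced $\log\beta_k$.

**Algorithm 1.** The parameters are an admissible schedule, $N$, $T$, $h$, and a resampling energy $W\in\{U,V\}$. Set $n=\lceil T/h\rceil$ and $g_k=e^{-\Delta_kW}$.

1. Draw $y_1^1,\dots,y_1^N$ independently from $\pi_1$.
2. For $k=1,\dots,M$:
   - Run (1.2) with $\epsilon=1/\beta_k$ for $n$ steps from each $y_k^i$, independently, to obtain $x_k^i$.
   - If $k<M$, draw $y_{k+1}^1,\dots,y_{k+1}^N$ independently from the points $x_k^i$, with probabilities proportional to $g_k(x_k^i)$.
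3. Return $x_M^1,\dots,x_M^N$.

Step 1 can be done by rejection, at an expected cost per particle that is independent of $\eta$.

Let $P_k$ be the transition kernel of (1.2) at $\epsilon=1/\beta_k$. We identify measures with their densities, write $\gamma(f)=\int f\,d\gamma$, and define
$$\gamma_1^0=e^{-U},\qquad\gamma_k=\gamma_k^0P_k^n,\qquad\gamma_{k+1}^0=g_k\gamma_k,\qquad\mu_k=\frac{\gamma_k}{\gamma_k(1)}.$$
The measure $\mu_M$ is the limit of the output as $N\to\infty$. By the law of large numbers, it is also the limit of annealed importance sampling with the same moves and weights. Our statements about $\mu_M$ therefore apply to that algorithm too.

For a probability measure $\mu$, let
$$\operatorname{Err}(\mu)=\sup_{\|f\|_{\rm osc}\le1}\Big\|\frac1N\sum_{i=1}^Nf(x_M^i)-\mu(f)\Big\|_{L^2(\mathbf P)},\qquad\|f\|_{\rm osc}=\sup f-\inf f.$$

### 2.2. ASMC with the standard weights

**Theorem 2.2.** *There is $T_*=T_*(U)$ such that for every $T\ge T_*$ there are $h_0,C>0$, depending only on $U$, the partition and $T$, with the following property. Let $W=U$ and $h\le h_0$. For every admissible schedule and all $i,j$,*
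$$\big\|\mu_M(\cdot\,|\,\Omega_j)-\pi_\eta(\cdot\,|\,\Omega_j)\big\|_{\rm TV}\le Ch,\tag{2.2}$$
$$\Big|\log\frac{\mu_M(\Omega_i)}{\mu_M(\Omega_j)}-\log\frac{\eta^{\theta_i}\pi_\eta(\Omega_i)}{\eta^{\theta_j}\pi_\eta(\Omega_j)}\Big|\le Ch(1+S),\tag{2.3}$$
$$\operatorname{Err}(\mu_M)\le C\eta^{-Ch}\sqrt{M/N}.\tag{2.4}$$

Thus the output has the right shape in each well at every temperature. Only the masses of the wells drift.

**Corollary 2.3.** *In Theorem 2.2 use the linear schedule, and decrease $h_0$ if necessary.*

1. *If $H_1,\dots,H_J$ have the same eigenvalues, with multiplicity, then $\|\mu_M-\pi_\eta\|_{\rm TV}\le Ch$ for all $\eta$.*
2. *Otherwise, some $j$ fails to minimize $(\operatorname{tr}H_j,\operatorname{tr}H_j^2,\dots,\operatorname{tr}H_j^d)$ lexicographically. For every such $j$ and every fixed $h\le h_0$, we have $\mu_M(\Omega_j)\to0$ as $\eta\to0$.*
3. *If $\eta\to0$ and $h\log(1/\eta)\to\kappa\in[0,\infty)$, then the masses $\mu_M(\Omega_j)$ converge to limits proportional to $(\det H_j)^{-1/2}e^{-\kappa\operatorname{tr}H_j/4}$.*
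4. *If the traces are not all equal, there is $\eta_0>0$ such that for $\eta\le\eta_0$ and $h\le h_0$,*
$$C^{-1}\min\{1,h\log(1/\eta)\}\le\|\mu_M-\pi_\eta\|_{\rm TV}\le C\min\{1,h\log(1/\eta)\}.$$

### 2.3. ASMC with the corrected weights

**Theorem 2.4.** *For $T\ge T_*$ there are $h_0,C>0$, depending only on $U$ and $T$, such that if $W=V$ and $h\le h_0$, then for every admissible schedule*
$$\|\mu_M-\pi_\eta\|_{\rm TV}\le Ch\qquad\text{and}\qquad\operatorname{Err}(\pi_\eta)\le C\big(h+\sqrt{M/N}\big).$$

*Computational complexity.* To obtain $\operatorname{Err}(\pi_\eta)\le\delta$, take $T=T_*$, $h$ of order $\delta$, and $N$ of order $M/\delta^2$. The algorithm then uses $O(MNn)=O(M^2\delta^{-3})$ evaluations of $U$ and $\nabla U$. This is $O(\eta^{-2}\delta^{-3})$ for the linear schedule, and
$$O\big(\delta^{-3}\log^2(1/\eta)\big)$$
for the logarithmic one. The correction is essentially free, since the gradients it uses are needed for the next move. As in [HIS25], the dependence of the constants on $U$ and $d$ is not explicit.

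### 2.4. Long running times

In [HIS25] the time $T$ is a power of $1/\eta$, so the particles keep changing wells until $\beta_k$ is of order $\log(1/\eta)$. This does not prevent the collapse.

**Theorem 2.5.** *Suppose all critical points of $U$ are nondegenerate, $J=2$, the only local minima are $m_1,m_2$, and $\operatorname{tr}H_1<\operatorname{tr}H_2$. For every $p\ge1$ there are $h_0,C>0$ such that the following holds. Fix $h\le h_0$, and use $W=U$, the linear schedule, and any $T\in[\eta^{-1},\eta^{-p}]$. Then for all sufficiently small $\eta$, (2.4) holds and*
$$\eta^{\theta_2-\theta_1+Ch^2}\le\mu_M(\Omega_2)\le\eta^{\theta_2-\theta_1-Ch^2}.\tag{2.5}$$
*In particular, if $N/M^2$ is bounded away from zero, the fraction of the returned points in $\Omega_2$ tends to $0$ in $L^2(\mathbf P)$ as $\eta\to0$.*

In this regime we identify the exponent only up to $O(h^2)$, and we make no claim about the corrected weights.

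## 3. Error estimates for a fixed running time (Theorems 2.2 and 2.4)

### 3.1. Notation and convention

The constants $C_U$ and $c$ depend only on $U$ and the partition. The constants $C$ and $h_0$ may also depend on $T\ge2$. All are positive and may change from line to line. Let $\iota=1$ if $W=U$, and $\iota=0$ if $W=V$.

Choose a small $r_0$ so that $B_j=B(m_j,r_0)\subset\Omega_j$. Put $G_j=B(m_j,r_0/2)$ and $G=\bigcup_jG_j$. In coordinates centered at $m_j$, define on $\mathbb R^d$
$$\tilde U_j(x)=\tfrac12x\cdot H_jx+\chi_0(x/r_0)\big(U(x)-\tfrac12x\cdot H_jx\big),$$
where $\chi_0\in C_c^\infty$ equals $1$ on the unit ball. Then $\tilde U_j=U$ on $B_j$, and $\operatorname{Hess}\tilde U_j=H_j+O(r_0)$. Hence there are $0<\lambda\le L$ with $\lambda I\le\operatorname{Hess}\tilde U_j\le LI$ and $\|\operatorname{Hess}U\|\le L$.

We always assume $h\le1$ and $Lh\le1/2$. Since $U\ge0$, we have $|\nabla U|^2\le2LU$, and so
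$$\tfrac34U\le V\le W\le U,\qquad W-V\le\iota LhU.\tag{3.1}$$

Let $\rho_k=e^{-\beta_kV}$. Fix a well $j$, and write $B=B_j$ and $w_k=1+\beta_k|x-m_j|^2$. Because $U$ is comparable to the squared distance to its zero set,
$$c\beta_k^{-d/2}\le\rho_k(B)\le\int_Bw_k^2e^{-\beta_kU/2}\,dx\le C_U\beta_k^{-d/2}.\tag{3.2}$$
For a signed density $\sigma$, set
$$\|\sigma\|_k=\frac1{\rho_k(B)}\int_Bw_k|\sigma|\,dx.$$
Define *amplitudes* $a_k^0,a_k>0$ and *shape errors* $\omega_k^0,\omega_k$ by
$$\gamma_k^0=a_k^0(\rho_k+\omega_k^0),\qquad\gamma_k=a_k(\rho_k+\omega_k),\qquad\omega_k^0(B)=\omega_k(B)=0.$$
The shape errors are defined on the whole torus. We write $a_{k,j}$ when the well needs to be specified.

### 3.2. The error at each level

The first lemma is crude, but it carries a factor of $h$. We use it only on exponentially unlikely events.

**Lemma 3.1.** *For $h\le h_0$ we have $|\omega_k^0|+|\omega_k|\le Ch\beta_ke^{Ch\beta_k}\rho_k$ on $\mathbb T^d$.*

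The moves contract the shape error and nearly preserve the amplitude.

**Lemma 3.2.** *For $h\le h_0$,*
$$\|\omega_k\|_k\le C_Ue^{-\lambda T}\|\omega_k^0\|_k+Ch\beta_k^{-1/2},\qquad\Big|\log\frac{a_k}{a_k^0}\Big|\le Che^{-c\beta_k}.$$

The drift of the amplitude comes from reweighting.

**Lemma 3.3.** *There is $c_0=c_0(U)>0$ such that if $h\le h_0$ and $\|\omega_k\|_k\le c_0$, then*
$$\|\omega_{k+1}^0\|_{k+1}\le C_U\big(\|\omega_k\|_k+\iota hs_k\big),$$
$$\Big|\log\frac{a_{k+1}^0}{a_k}+\iota\theta_js_k\Big|\le C_Us_k\Big(\|\omega_k\|_k+\iota h\big(s_k+\beta_k^{-1/2}\big)\Big).$$

To pass to finitely many particles, define
$$Q_kf=\frac{g_k}{\mu_k(g_k)}P_{k+1}^nf,\qquad Q_{k,l}=Q_k\cdots Q_{l-1},$$
so that $\mu_kQ_{k,l}=\mu_l$. Let $E_{k,j}=B(m_j,r_0\beta_k^{-1/2})$. The next two lemmas hold uniformly in $T\ge2$.

**Lemma 3.4.** *If $q=\max_{k\le l\le M}\|Q_{k,l}1\|_\infty$, then $\operatorname{Err}(\mu_M)\le\sqrt{8qM/N}$.*

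**Lemma 3.5.** *Suppose $\mu_k(\beta_kU)\le A$ and $\mu_k(E_{k,j})\ge p_0$ for all $j$ and all $k\ge k_*$. Then $\|Q_{k,l}1\|_\infty\le C(U,A)/p_0$ for $k_*\le k\le l\le M$.*

We prove these lemmas in Sections 5 and 6, and first deduce the theorems.

### 3.3. Proof of Theorems 2.2 and 2.4

*Step 1: The shape.* Let $u_k=\|\omega_k\|_k$. Lemma 3.1 gives $u_1\le Ch$. Choose $T_*\ge2$ so that $C_U^2e^{-\lambda T_*}\le1/4$. As long as $u_k\le c_0$, Lemmas 3.2 and 3.3 give
$$u_{k+1}\le\tfrac14u_k+Ch\big(\beta_{k+1}^{-1/2}+\iota s_k\big).$$
If $h_0$ is small, induction shows $u_k\le Ch\le c_0$ for all $k$. Since $\beta_k\le2^{k-l}\beta_l$ for $l\le k$, iterating gives
$$u_k\le Ch\beta_k^{-1/2}+C\iota h\sum_{l<k}4^{l-k}s_l.\tag{3.3}$$

*Step 2: The amplitude.* Admissibility implies
$$\sum_ks_k\beta_k^{-1/2}\le2^{3/2}\int_1^\infty\beta^{-3/2}\,d\beta\qquad\text{and}\qquad\sum_ke^{-c\beta_k}\le C.$$
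Thus (3.3) and $2s_ks_l\le s_k^2+s_l^2$ yield $\sum_ks_ku_k\le Ch(1+\iota S)$.

Now sum the amplitude estimates in Lemmas 3.2 and 3.3. We have $\log a_1^0=O(h)$, $\theta_j=O(h)$, and $|\sum_{l<k}s_l-\log\beta_k|\le S$. Therefore
$$|\log a_{k,j}+\iota\theta_j\log\beta_k|\le Ch(1+\iota S).\tag{3.4}$$
Apply this to the schedule stopped at level $k$, for which $S\le2\log\beta_k$. We obtain
$$|\log a_{k,j}|\le Ch(1+\iota\log\beta_k).\tag{3.5}$$

*Step 3: Comparison with the Gibbs measure.* We have $0\le\rho_k-e^{-\beta_kU}\le Lh\beta_kU\rho_k$. On $B_j$ use $u_k\le Ch$. On $\Omega_j\setminus B_j$, where $U\ge c$, use Lemma 3.1. For small $h_0$ this gives
$$\int_{\Omega_j}(1+\beta_kU)\,\big|\gamma_k-a_{k,j}e^{-\beta_kU}\big|\,dx\le Ch\,a_{k,j}\beta_k^{-d/2}.\tag{3.6}$$
The integral of $e^{-\beta_kU}$ over $\Omega_j$ is comparable to $\beta_k^{-d/2}$. So (3.6) implies (2.2) for both choices of $W$, and
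$$\gamma_M(\Omega_j)=e^{O(h)}a_{M,j}\int_{\Omega_j}e^{-U/\eta}\,dx.$$
For $\iota=1$, (3.4) now gives (2.3). For $\iota=0$ it gives $\mu_M(\Omega_j)=e^{O(h)}\pi_\eta(\Omega_j)$, and hence $\|\mu_M-\pi_\eta\|_{\rm TV}\le Ch$.

*Step 4: The particles.* By (3.5) and (3.6), $\mu_k(\beta_kU)\le C$ and $\mu_k(E_{k,j})\ge C^{-1}\eta^{C\iota h}$ for all $k,j$. Lemmas 3.4 and 3.5 give $\operatorname{Err}(\mu_M)\le C\eta^{-C\iota h}\sqrt{M/N}$. Since $\operatorname{Err}(\pi_\eta)\le\operatorname{Err}(\mu_M)+\|\mu_M-\pi_\eta\|_{\rm TV}$, both theorems follow. ∎

*Proof of Corollary 2.3.* Recall that $S\le2$, and note that $\theta_j=\frac12\sum_{l\ge1}(h/2)^l\operatorname{tr}H_j^l$. The first $d$ of these traces determine the eigenvalues. For small $h$, the $\theta_j$ are therefore ordered lexicographically by these traces. Items 1–3 and the upper bound in item 4 now follow from (2.1)–(2.3).

For the lower bound, recall that the masses $\pi_\eta(\Omega_j)$ are bounded below. We may assume that $\|\mu_M-\pi_\eta\|_{\rm TV}$ is less than half the smallest of them. Then $|\log(\mu_M(\Omega_j)/\pi_\eta(\Omega_j))|\le C\|\mu_M-\pi_\eta\|_{\rm TV}$. Applying (2.3) to two wells with different traces gives
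$$C\|\mu_M-\pi_\eta\|_{\rm TV}\ge ch\log(1/\eta)-Ch,$$
which suffices when $\eta$ is small. ∎

## 4. The Euler–Maruyama chain at one temperature

In this section $P$ is the kernel of (1.2) at inverse temperature $\beta\ge1$, and $\rho=e^{-\beta V}$. No constant depends on $T$. Functions on the torus are regarded as periodic functions on $\mathbb R^d$.

### 4.1. Approximate invariance

The transition density on $\mathbb R^d$ is $(\beta/4\pi h)^{d/2}e^{-\beta\mathcal I(x,x')}$, where
$$\mathcal I(x,x')=\frac{|x'-x+h\nabla U(x)|^2}{4h}.$$
Expanding the squares shows that
$$V(y)+\mathcal I(y,y+z)-V(y+z)-\mathcal I(y+z,y)=R(y,z),\tag{4.1}$$
where
$$R(y,z)=U(y)-U(y+z)+\tfrac12z\cdot\big(\nabla U(y)+\nabla U(y+z)\big).$$
This is the computation behind the acceptance ratio of the Metropolis adjusted Langevin algorithm; see [BV10]. The function $R$ is the error in the trapezoid rule. By Taylor's theorem,
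$$R=\tfrac1{12}D^3U(y)[z,z,z]+O(|z|^4),\qquad|R|\le C\min\{|z|^2,|z|^3\},\qquad|\nabla_zR|\le C|z|.\tag{4.2}$$
Let $Z=-h\nabla U(y)+\sqrt{2h/\beta}\,\xi$. For bounded periodic $u$, (4.1) gives
$$\big((u\rho)P\big)(y)=\rho(y)\,\mathbf E\big[u(y+Z)e^{\beta R(y,Z)}\big].\tag{4.3}$$

**Lemma 4.1.** *Let $\rho^\pm=\rho e^{\pm Lh\beta U}$. For small $h$:*

*(a) $\rho^+P\le e^{Ch^2}\rho^+$ and $\rho^-P\ge e^{-Ch^2}\rho^-$.*

*(b) $|\rho P-\rho|\le Ch^2\beta^{-1/2}e^{-\beta U/2}$.*

*(c) $|(\rho P-\rho)(B_j)|\le Ch^2e^{-c\beta}$.*

*Proof.* Put $r=\sqrt\beta\,|\nabla U(y)|$. Then $r\le C\sqrt\beta$, $r^2\le2L\beta U(y)$, and $\sqrt\beta\,|Z|\le hr+\sqrt{2h}\,|\xi|$. Odd Gaussian moments vanish, so (4.2) gives
$$|\mathbf E\beta R|\le C\beta^{-1/2}(h^2+h^2r+h^3r^3)\le C(h^2+h^3r^2).\tag{4.4}$$

(a) By (4.3), $\rho^\pm P/\rho^\pm=\mathbf Ee^{F_\pm(\xi)}$, where
$$F_\pm=\pm Lh\beta\big(U(y+Z)-U(y)\big)+\beta R(y,Z).$$
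Taylor's theorem and (4.4) show that $\mathbf EF_\pm=\mp Lh^2r^2+O(h^2+h^3r^2)$. The lower bound follows from Jensen's inequality.

For the upper bound we use the Maurey–Pisier inequality [Pis86]. It states that $\mathbf Ee^{F-\mathbf EF}\le\mathbf Ee^{\pi^2|\nabla F|^2/8}$ for every integrable $C^1$ function $F$ of a standard Gaussian vector. By (4.2), $|\nabla_\xi F_+|^2\le C(h^3r^2+h^2|\xi|^2)$. Hence
$$\log\mathbf Ee^{F_+}\le-Lh^2r^2+Ch^3r^2+Ch^2\le Ch^2.$$

(b) By (4.2), $(\beta R)^2\le C\beta^{-1}h^3(r^6+|\xi|^6)$ and $|\beta R|\le C(h^2r^2+h|\xi|^2)$. Using $|e^t-1-t|\le t^2e^{|t|}$ and (4.4), we get
$$|\mathbf Ee^{\beta R}-1|\le Ch^2\beta^{-1/2}(1+r^6)e^{Ch^2r^2}.$$
Multiply by $\rho\le e^{-3\beta U/4}$ and use $r^2\le2L\beta U$.

(c) Let $\chi$ be smooth, equal to $1$ on $G_j$, and zero off $B_j$. By (b) it suffices to bound $(\rho P-\rho)(\chi)$. By definition this equals $\int\rho\,\mathbf E[\chi(y+Z)-\chi(y)]\,dy$. Using (4.3) with $u=1$ and $u=\chi$, and conservation of mass, it also equals $\int\rho\,\mathbf E[e^{\beta R}(\chi(y)-\chi(y+Z))]\,dy$. Averaging the two expressions gives
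$$(\rho P-\rho)(\chi)=\frac12\int\rho(y)\,\mathbf E\big[(e^{\beta R}-1)(\chi(y)-\chi(y+Z))\big]\,dy.$$
The bracket is at most $C\beta|Z|^4e^{C\beta|Z|^2}$ in absolute value. It vanishes unless $U(y)+|Z|^2\ge c_1$, for some $c_1>0$. We may therefore multiply this bound by $e^{\beta(U(y)+|Z|^2-c_1)/2}$. The resulting integral is at most $Ch^2\beta e^{Ch^2\beta-c_1\beta/2}$, which proves (c) for small $h$. ∎

### 4.2. A Harnack inequality

The next lemma is the coupling argument of [ATW06] in discrete time; see also [AC23].

**Lemma 4.2.** *For $n\ge1/h$ and $x,y\in\mathbb R^d$,*
$$(P^nf(x))^2\le e^{C\beta|x-y|^2}P^nf^2(y),\qquad|P^nf(x)-P^nf(y)|^2\le\big(e^{C\beta|x-y|^2}-1\big)P^nf^2(y).$$
*The same holds when $U$ is replaced by $\tilde U_j$.*

*Proof.* By Jensen's inequality it suffices to take $n=\lceil1/h\rceil$. Let $Y_i$ be the chain started at $y$, and set $X_i=Y_i+(1-i/n)(x-y)$. Then $X_0=x$ and $X_n=Y_n$. Moreover $X$ solves (1.2) with noises $\xi_i+v_i$, where
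$$\sqrt{2h/\beta}\,v_i=h\big(\nabla U(X_i)-\nabla U(Y_i)\big)-\frac{x-y}n.$$
Each $v_i$ is determined by $\xi_0,\dots,\xi_{i-1}$, and $\sum_i|v_i|^2\le C\beta|x-y|^2$.

Under the density $\mathcal E=\exp(-\sum_i(v_i\cdot\xi_i+\frac12|v_i|^2))$, the shifted noises are independent standard Gaussians. Thus $P^nf(x)=\mathbf E[\mathcal Ef(Y_n)]$, with $\mathbf E\mathcal E=1$ and $\mathbf E\mathcal E^2\le e^{C\beta|x-y|^2}$. Both claims follow from the Cauchy–Schwarz inequality. ∎

### 4.3. Confinement and mixing in one well

Take coordinates centered at $m_j$. Let $\tilde X$ be the chain (1.2) on $\mathbb R^d$ with energy $\tilde U_j$, and let $\tilde P$ be its kernel. Put $w=1+\beta|x|^2$ and $\phi=e^{\lambda\beta|x|^2/4}$.

**Lemma 4.3.**

*(a) $\tilde P^i\phi\le e^{-\lambda ih}\phi+e^d$ for all $i$.*

*(b) Start $X$ and $\tilde X$ at $x\in G_j$ with the same noise. They coincide and stay in $B_j$ for $i$ steps, except with probability at most $C(1+ih)e^{-c\beta}$.*

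*(c) If $|f|\le w$, then $|\tilde P^if|\le Cw$ for all $i$, and $|\tilde P^nf-\tilde P^nf(0)|\le Ce^{-\lambda nh}w$ for $n\ge1/h$.*

*Proof.* The map $x\mapsto x-h\nabla\tilde U_j(x)$ fixes $0$ and contracts distances by the factor $1-\lambda h$. A Gaussian integral and the weighted AM–GM inequality give
$$\tilde P\phi\le(1-\lambda h)^{-d/2}\phi^{1-\lambda h}\le(1-\lambda h)\phi+\lambda he^d.$$
This proves (a). It also shows that $\phi(\tilde X_i)-i\lambda he^d$ is a supermartingale. Stopping it on exit from $B_j$ proves (b).

Two copies of $\tilde X$ started at $x$ and $0$ with the same noise are within $e^{-\lambda ih}|x|$ of each other at step $i$. With (a), this gives $\tilde P^iw^2\le Cw^2$, and hence the first part of (c).

Let $f_1=\tilde P^{\lceil1/h\rceil}f$ and $D=\sqrt\beta\,|x'-y'|$. Then
$$|f_1(x')-f_1(y')|\le C(D+D^2)\,w(y').$$
Indeed, this follows from Lemma 4.2 if $D\le1$, and from $|f_1|\le Cw$ if $D\ge1$. Take $x',y'$ to be the two copies after $n-\lceil1/h\rceil$ steps. Then $D+D^2\le Ce^{-\lambda nh}w(x)$ and $\mathbf Ew(y')\le C$, which proves the second part. ∎

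## 5. The error at one level (Lemmas 3.1–3.3)

### 5.1. The pointwise bound (Lemma 3.1)

Let $\rho_k^\pm=\rho_ke^{\pm Lh\beta_kU}$. We have $\rho_1^-\le\gamma_1^0\le\rho_1^+$. By (3.1), $g_k\rho_k^+\le\rho_{k+1}^+$ and $g_k\rho_k^-\ge\rho_{k+1}^-$.

Lemma 4.1(a) and induction show that both $\gamma_k^0$ and $\gamma_k$ lie between $e^{-Ch^2nk}\rho_k^-$ and $e^{Ch^2nk}\rho_k^+$. Since $hn\le T+1$ and $k\le3\beta_k$, their ratios to $\rho_k$ lie between $e^{-Ch\beta_k}$ and $e^{Ch\beta_k}$. The amplitudes are averages of these ratios, so they obey the same bounds. Hence $|\omega_k^0|$ and $|\omega_k|$ are at most $(e^{2Ch\beta_k}-1)\rho_k$. ∎

The next two proofs use the following observation. If $t=\sigma(B)/\rho_k(B)$ satisfies $|t|\le1/2$, then
$$\rho_k+\sigma=(1+t)(\rho_k+\omega),\qquad\text{with}\quad\omega(B)=0\quad\text{and}\quad\|\omega\|_k\le C_U\|\sigma\|_k.\tag{5.1}$$
Indeed $\omega=(\sigma-t\rho_k)/(1+t)$, $|t|\le\|\sigma\|_k$, and $\|\rho_k\|_k\le C_U$ by (3.2).

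### 5.2. The Langevin step (Lemma 3.2)

We drop the index $k$. We have $\gamma=a^0(\rho+\sigma)$, where
$$\sigma=\sum_{i<n}(\rho P-\rho)P^i+\omega^0P^n.$$
Let $f$ vanish off $B$ and satisfy $|f|\le w$, and let $i\le n$. By Lemma 4.3(b), applied in every well, the functions $P^if-\mathbf 1_B\tilde P^if$ and $P^i\mathbf 1_B-\mathbf 1_B$ are $O(\beta e^{-c\beta})$ on $G$. Off $G$ they are $O(\beta)$, and there $U\ge c$. So whenever $|\zeta|\le Ke^{-\beta U/2}$,
$$|\zeta(P^if)-\zeta(\mathbf 1_B\tilde P^if)|+|\zeta P^i(B)-\zeta(B)|\le CKe^{-c\beta}.\tag{5.2}$$

First take $\zeta=\rho P-\rho$. Lemmas 4.1(b), 4.1(c) and 4.3(c), together with (3.2), give
$$|\zeta(P^if)|\le Ch^2\beta^{-1/2}\rho(B),\qquad|\zeta P^i(B)|\le Ch^2e^{-c\beta}.$$
There are $n\le C/h$ such terms.

Next take $\zeta=\omega^0$. By Lemma 3.1 we can use $K=Ch\beta e^{Ch\beta}$. For small $h_0$, the right side of (5.2) is then at most $Che^{-c\beta}$, with a smaller $c$. Since $\omega^0(B)=0$, we may subtract the constant $\tilde P^nf(0)$ from $\tilde P^nf$. Lemma 4.3(c) then gives
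$$|\omega^0(P^nf)|\le C_Ue^{-\lambda T}\|\omega^0\|\,\rho(B)+Che^{-c\beta},\qquad|\omega^0P^n(B)|\le Che^{-c\beta}.$$

Adding these bounds and taking the supremum over $f$, we find
$$\|\sigma\|\le C_Ue^{-\lambda T}\|\omega^0\|+Ch\beta^{-1/2},\qquad\frac{|\sigma(B)|}{\rho(B)}\le Che^{-c\beta}.$$
Now apply (5.1). ∎

### 5.3. The reweighting step (Lemma 3.3)

We have $\gamma_{k+1}^0=a_k(\rho_{k+1}+\sigma)$, where
$$\sigma=\big(e^{-\Delta_k(W-V)}-1\big)\rho_{k+1}+g_k\omega_k.$$
On $B$ we have
$$0\le\Delta_k(W-V)\le C_U\iota hs_kw_k,\qquad0\le1-g_k\le C_Us_kw_k.$$
Also $w_k\le w_{k+1}\le2w_k$ and $\rho_k(B)\le C_U\rho_{k+1}(B)$. Hence $\|\sigma\|_{k+1}\le C_U(\iota hs_k+\|\omega_k\|_k)$. For small $c_0$ and $h_0$, the first claim follows from (5.1).

The function $V$ is bounded in $C^3$ uniformly in $h$, and its Hessian at $m_j$ is $H_j(I-\frac h2H_j)$. By Laplace's method, uniformly in $h$ and $\beta\ge1$,
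$$\frac{\int_B\frac h4\beta|\nabla U|^2e^{-\beta V}\,dx}{\int_Be^{-\beta V}\,dx}=\frac h4\operatorname{tr}\Big[H_j\Big(I-\frac h2H_j\Big)^{-1}\Big]+O(h\beta^{-1/2})=\theta_j+O(h\beta^{-1/2}).$$
Expand the exponential in $\sigma$ to first order, and use $\Delta_k/\beta_{k+1}=s_k+O(s_k^2)$. Since $\int_Bg_k\omega_k=\int_B(g_k-1)\omega_k$, we obtain
$$t=\frac{\sigma(B)}{\rho_{k+1}(B)}=-\iota\theta_js_k+O\big(\iota hs_k(s_k+\beta_k^{-1/2})\big)+O\big(s_k\|\omega_k\|_k\big).$$
Finally $\log(a_{k+1}^0/a_k)=t+O(t^2)$, and $t^2$ is absorbed by the error terms. ∎

## 6. The Monte Carlo error (Lemmas 3.4 and 3.5)

### 6.1. The variance bound (Lemma 3.4)

This martingale argument is standard; compare [CDG11, Sch12]. We may assume $N\ge2qM$, since otherwise the bound is trivial. Let $\mu_k^N$ be the empirical measure of the $x_k^i$, and let $\mathcal F_k$ be generated by the points $x_l^i$ with $l\le k$. Set
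$$b_k=\prod_{l<k}\frac{\mu_l^N(g_l)}{\mu_l(g_l)},\qquad\Gamma_k=b_k\mu_k^N.$$
Given $\mathcal F_{k-1}$, the $x_k^i$ are independent with law $\Gamma_{k-1}Q_{k-1}/b_k$, which is read as $\mu_1$ when $k=1$. Thus $k\mapsto\Gamma_k(Q_{k,l}f)$, $k\le l$, is a martingale with mean $\mu_l(f)$.

If $|f|\le1$, then $(Q_{k,l}f)^2\le q\,Q_{k,l}1$. So the $k$-th increment has conditional variance at most $\frac qNb_k\mathbf E[b_l\,|\,\mathcal F_{k-1}]$. With $v=\max_k\mathbf Eb_k^2<\infty$, it follows that
$$\operatorname{Var}\Gamma_l(f)\le\frac qN\sum_{k\le l}\mathbf E[b_kb_l]\le\frac{qM}Nv.$$
Taking $f=1$ gives $v\le1+v/2$, so $v\le2$.

Now let $\|f\|_{\rm osc}\le1$, and subtract a constant so that $\mu_M(f)=0$. Then $|f|\le1$, and
$$\mu_M^N(f)=\Gamma_M(f)+(1-\Gamma_M(1))\,\mu_M^N(f).$$
Each term has $L^2$ norm at most $\sqrt{2qM/N}$. ∎

### 6.2. Stability of the weights (Lemma 3.5)

Fix $l$ and put $\Psi_k=Q_{k,l}1$. These functions are continuous, and $\mu_k(\Psi_k)=1$. Let $q'$ be their maximum over $\mathbb T^d$ and $k_*\le k\le l$. We may assume $q'>1$. Take the largest $k$ at which the maximum is attained, and a point $x$ with $\Psi_k(x)=q'$.

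Then $k<l$ and $\Psi_{k+1}<q'$, which forces $g_k(x)>\mu_k(g_k)$. By Jensen's inequality $\mu_k(g_k)\ge e^{-As_k}$, so $\beta_kW(x)\le A$. Thus $x$ lies within $C\beta_k^{-1/2}$ of some $m_j$, where now $C=C(U,A)$.

For $y\in E_{k,j}$ we have $g_k(y)\ge c$, and Lemma 4.2 gives
$$q'^2\le e^{2A}\big(P_{k+1}^n\Psi_{k+1}(x)\big)^2\le Cq'\,P_{k+1}^n\Psi_{k+1}(y)\le Cq'\,\Psi_k(y).$$
Integrating over $E_{k,j}$ with respect to $\mu_k$ gives $q'p_0\le C$. ∎

## 7. Long running times (Theorem 2.5)

We now assume the hypotheses of Theorem 2.5, and fix a small $h$. Constants may depend on $U$ and $p$, but not on $T$, and they depend on $h$ only where indicated. Let $K_j=B(m_j,h)$. Let $\hat U$ be the saddle height, that is, the infimum of $\max U$ over curves from $m_1$ to $m_2$.

We need to know that the two wells stop exchanging mass at nearly the same temperature. The next lemma says that the Arrhenius exponents of (1.2) equal $\hat U$ up to $O(h^2)$.

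**Lemma 7.1.** *There are $C_0,c>0$ and $n_0=n_0(h)$ such that the following hold as $\beta\to\infty$, uniformly in $x$ and $i$, for $j=1,2$.*

*(a) If $i\ge e^{2h^2\beta}$, then $P^i(x,K_1\cup K_2)\to1$ and $P^i(x,G^c)\le e^{-c\beta}$.*

*(b) From any point, the chain visits $K_j$ within $n_0$ steps with probability at least $e^{-(\hat U+C_0h^2)\beta}$.*

*(c) If $x\in K_j$ and $e^{2h^2\beta}\le i\le e^{(\hat U-C_0h^2)\beta}$, then $P^i(x,K_j)\to1$.*

### 7.1. Proof of Theorem 2.5

Throughout, $\eta$ is sufficiently small, so that $\eta^{-1}\le n\le\eta^{-p-1}$. Let $k_0$ be the first level with $n\le e^{(\hat U-C_0h^2)\beta_{k_0}}$. Let $k_1$ be the first level with $\beta_{k_1}\ge C_1\log(1/\eta)$.

Choose $C_1=C_1(U,p)$ so large that $k_1>k_0$, and that the exponentially small errors in Lemmas 4.3(b) and 7.1(a), with $i=n$, are at most $\eta^{d+3}$ when $\beta\ge\beta_{k_1}$. Then choose $h_0$ so small that $e^{2h^2\beta_{k_1}}\le n/2$.

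*Step 1: Up to level $k_1$.* We claim that
$$\eta^{Ch^2}\le\gamma_{k_1+1}^0(K_j)\le1\qquad\text{for }j=1,2.\tag{7.1}$$
The upper bound holds because $\gamma_1^0(1)\le1$ and $g_k\le1$.

For the lower bound, choose $\bar k=\bar k(h)$ beyond which the probabilities that tend to $1$ in Lemma 7.1 exceed $e^{-h^2}$. The levels before $\bar k$ cost a factor independent of $\eta$. Keep only those trajectories that finish levels $\bar k\le k<k_0$ in $K_1\cup K_2$, and levels $k_0\le k\le k_1$ in $K_j$. At each of these levels their weight is at least $e^{-Ch^2}$.

By Lemma 7.1(a) and (c), each requirement with $k\ne k_0$ has conditional probability at least $e^{-h^2}$. At level $k_0$ we have $n\ge e^{(\hat U-C_0h^2)(\beta_{k_0}-1)}$. Repeated use of Lemma 7.1(b) shows that the chain visits $K_j$ in the first $n/2$ steps with probability at least $c(h)e^{-2C_0h^2\beta_{k_0}}$. By Lemma 7.1(c) it then finishes the level in $K_j$ with probability at least $e^{-h^2}$. Since $k_1$ and $\beta_{k_0}$ are at most $C\log(1/\eta)$, (7.1) follows.

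*Step 2: After level $k_1$.* Let $k>k_1$ and $x\in G_j$. By Lemma 4.3(a) and (b), after enlarging $C_1$ at the outset if necessary, we have $X_n=\tilde X_n\in G_j$ except with probability $O(\eta^{d+3})$.

Let $Y_0=0$ and $Y_{i+1}=(I-hH_j)Y_i+\sqrt{2h/\beta_k}\,\xi_i$, with the same noise. Then
$$|\tilde X_{i+1}-Y_{i+1}|\le(1-\lambda h)|\tilde X_i-Y_i|+Ch|Y_i|^2,$$
so $\|\tilde X_n-Y_n\|_{L^4}\le Ce^{-\lambda T}+C/\beta_k$. Recall that $\beta_k\le1/\eta\le T$. As $\eta\to0$, the law of $\sqrt{\beta_k}\,\tilde X_n$ therefore tends to the centered Gaussian with covariance $[H_j(I-\frac h2H_j)]^{-1}$. The convergence is uniform in $k$ and $x$, and the fourth moments are bounded. In particular $\beta_k\mathbf E\tilde U_j(\tilde X_n)\to d/2+\theta_j$.

Since $\eta/2\le s_k=o(1)$, we conclude that
$$P_k^n(\mathbf 1_{G_j}g_k)(x)=\exp\big(-(d/2+\theta_j+o(1))s_k\big).$$

By Lemma 7.1(a), $\gamma_{k_1}(G^c)\le\eta^{d+3}$. Each later level adds $O(\eta^{d+3})$, so $\gamma_k(G^c)=O(\eta^{d+2})$ for all $k\ge k_1$. Thus the masses $\alpha_{k,j}=\gamma_k^0(G_j)$ satisfy
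$$\alpha_{k+1,j}=\alpha_{k,j}\exp\big(-(d/2+\theta_j+o(1))s_k\big)+O(\eta^{d+2}).$$
We solve this recursion using (7.1) and $\beta_{k_1}=\eta^{o(1)}$. The additive errors total $O(\eta^{d+1})$, while the main term is at least $\eta^d$ for small $h$. Hence
$$\alpha_{k,j}=\eta^{O(h^2)}\beta_k^{-d/2-\theta_j}\qquad\text{for }k_1<k\le M.\tag{7.2}$$
Now $\gamma_M(\Omega_j)=\alpha_{M,j}+O(\eta^{d+2})$ and $\theta_2-\theta_1\ge ch$. This proves (2.5).

*Step 3: The particles.* By (7.2) and the Gaussian limit, we have $\mu_k(\beta_kU)\le C$ and $\mu_k(E_{k,j})\ge\eta^{Ch}$ for $k>k_1$. Lemma 3.5 gives $\|Q_{k,l}1\|_\infty\le C\eta^{-Ch}$ for these $k$.

For $k\le k_1$, put $l'=\min\{l,k_1+1\}$. The weights are at most $1$, so (7.1) gives
$$\|Q_{k,l}1\|_\infty\le\frac{\gamma_k(1)}{\gamma_{l'}(1)}\|Q_{l',l}1\|_\infty\le C\eta^{-Ch}.$$
Lemma 3.4 now gives (2.4). If $N/M^2$ is bounded away from zero and $h_0$ is small, the right sides of (2.4) and (2.5) both tend to $0$. ∎

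### 7.2. The Arrhenius exponent of the discrete chain (Lemma 7.1)

The argument follows Freidlin and Wentzell [FW12]; see [Kif90] for discrete time. The precision $h^2$ comes from (4.1).

*Step 1: The action of one step.* Write $z=x'-x$, $\mathcal I=\mathcal I(x,x')$ and $\mathcal I'=\mathcal I(x',x)$. Since $Lh\le1/2$,
$$|z|\le|z+h\nabla U(x)|+|{-z}+h\nabla U(x')|,$$
and so $|z|^2\le8h(\mathcal I+\mathcal I')$.

Let $C_2$ be a large constant. If $\mathcal I\le C_2h$, then $|z|\le Ch$, and (4.1) and (4.2) give
$$|V(x')-V(x)-\mathcal I+\mathcal I'|\le C|z|^3\le C_3h^2(\mathcal I+\mathcal I').\tag{7.3}$$
If $\mathcal I\ge C_2h$, then $V(x')-V(x)\le C(\sqrt{h\mathcal I}+h)\le\mathcal I$. In both cases
$$V(x')-V(x)\le(1+C_3h^2)\,\mathcal I(x,x').\tag{7.4}$$

*Step 2: Proof of (b).* Let $\mathcal A(x,y)$ be the infimum of $\sum\mathcal I$ over paths with at least one step from $x$ to $y$ on the torus, the steps being lifted to $\mathbb R^d$. Suppose $\mathcal A(x,m_j)<A$, and integrate the transition density over a thin tube around a path of action less than $A$. This shows that, for large $\beta$, the chain started near $x$ enters $B(m_j,h/2)$ in a bounded number of steps with probability at least $e^{-A\beta}$.

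The sets $\mathcal Z_j=\{x:\mathcal A(x,m_j)=0\}$ are closed, as one sees by moving the first point of a path. We claim that they cover the torus. The gradient descent orbit of $x$ has zero action, and accumulates at a critical point $s$ with $U(s)\le U(x)$. Thus $\mathcal A(x,s)=0$. If $s$ is not a local minimum, it is a limit of points of lower energy. The claim follows by induction over the finitely many critical values.

By compactness there is therefore $n_0=n_0(h)$ such that, for large $\beta$ and any starting point,
$$\mathbf P\big(X_i\in B(m_1,h/2)\cup B(m_2,h/2)\text{ for some }1\le i\le n_0\big)\ge e^{-h^2\beta}.\tag{7.5}$$

Take a curve from $m_1$ to $m_2$ on which $U\le\hat U+h^2$. It is connected, so it contains a point $y\in\mathcal Z_1\cap\mathcal Z_2$. Reverse a path of arbitrarily small action from $y$ to $m_j$, and sum (7.3) along it. This gives $\mathcal A(m_j,y)\le\hat U+Ch^2$ for both $j$. Concatenating paths, we get $\mathcal A(x,m_j)\le\hat U+Ch^2$ for all $x$ and $j$. Compactness now proves (b).

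*Step 3: Proof of (a).* By the Markov property we may take $i=\lceil e^{2h^2\beta}\rceil$. By (7.5), the chain enters some $B(m_j,h/2)$ within $i$ steps, except with probability $\exp(-e^{h^2\beta}/2n_0)$. By Lemma 4.3(b) it then agrees with $\tilde X$ up to step $i$, except with probability $e^{-c\beta}$. By Lemma 4.3(a), the mean of $\phi(\tilde X)$ stays below $e^{\lambda\beta h^2/16}+e^d$. Markov's inequality gives both claims.

*Step 4: Proof of (c).* Let $D$ be the component of $\{V<\hat U\}$ that contains $m_j$. We first check that $D$ does not contain the other minimum.

Since $\nabla V=(I-\frac h2\operatorname{Hess}U)\nabla U$, the functions $U$ and $V$ have the same critical points and critical values. Choose $v<\hat U$ so that $[v,\hat U)$ contains no critical value. If a curve in $D$ joined the two minima, the gradient flow of $V$ would push it into $\{V\le v\}$. There $U\le v+Ch<\hat U$, which is impossible. Hence $D$ contains $K_j$ and is disjoint from the other ball $K_{3-j}$. By (a), it remains to show that the chain stays in $D$ with probability tending to $1$.

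Let $\bar V=V$ on $D$ and $\bar V=\hat U$ off $D$. This function is Lipschitz. For $x\in D$, the function $V$ does not increase along the segment from $x$ to $\bar x=x-h\nabla U(x)$. So $\bar x\in D$, and $V(\bar x)\le V(x)-\frac h2|\nabla U(x)|^2$.

If $x'\notin D$, the segment $[\bar x,x']$ contains a point $x''$ with $V(x'')=\hat U$ and $\mathcal I(x,x'')\le\mathcal I(x,x')$. Thus (7.4) holds for $\bar V$ whenever $x\in D$.

Set
$$F=e^{b\beta\bar V},\qquad b=\frac{1-h^2}{1+C_3h^2}.$$
For one step from $x\in D$ we have $\beta\mathcal I=|\xi|^2/2$, and so
$$\frac{F(X_1)}{F(x)}\le\min\Big\{e^{(1-h^2)|\xi|^2/2},\ \exp\Big(-\frac{b\beta h}2|\nabla U(x)|^2+C\sqrt{\beta h}\,|\xi|\Big)\Big\}.$$
The first bound gives $PF\le h^{-d}F$ on $D$.

Let $\mathcal C$ be the set of critical points in $\bar D$ other than $m_j$, and let $O_s=D\cap B(s,h)$ for $s\in\mathcal C$. On $D\setminus(K_j\cup\bigcup_sO_s)$ the gradient is bounded away from zero. By dominated convergence, $PF\le F$ there for large $\beta$.

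Start the chain at $x\in K_j$. For $\Sigma\subset\mathcal C$, let $\tau_\Sigma$ be the first positive time at which it lies in $K_j\cup D^c\cup\bigcup_{s\in\Sigma}O_s$. Put $u_\Sigma=\mathbf EF(X_{\tau_\Sigma})$.

By (7.5), $\tau_\emptyset$ has mean at most $n_0e^{h^2\beta}$ from any starting point. For $s\notin\Sigma$, the probability of visiting $O_s$ before $\tau_\Sigma$ is at most $u_{\Sigma\cup\{s\}}/\inf_{O_s}F$. So the mean number of such visits is at most
$$\frac{n_0e^{h^2\beta}\,u_{\Sigma\cup\{s\}}}{\inf_{O_s}F}.$$
The function $V$ oscillates by at most $Ch^2$ on $K_j$ and on each $O_s$. Dynkin's formula therefore gives, for large $\beta$,
$$u_\Sigma=F(x)+\mathbf E\sum_{l<\tau_\Sigma}(PF-F)(X_l)\le e^{Ch^2\beta}\Big(1+\sum_{s\notin\Sigma}u_{\Sigma\cup\{s\}}\Big).$$
Downward induction on $\Sigma$ yields $u_\emptyset\le e^{Ch^2\beta}$, with a larger $C$.

Since $F=e^{b\beta\hat U}$ off $D$, an excursion from $K_j$ leaves $D$ with probability at most $e^{-(\hat U-Ch^2)\beta}$. At most $i$ excursions begin in the first $i$ steps. Choosing $C_0>C$ proves (c). ∎
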